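# Self-Concordance Beyond the Dikin Ellipsoid Has a Cubic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-concordance controls the Hessian of a barrier inside its Dikin ellipsoid. The bandit Newton method of Suggala, Ravikumar and Netrapalli (2021) asks for more: over any local distance $r$, the Hessian should shrink by a factor of at most $(1+r)^2$. Those authors conjectured that every self-concordant barrier has this property. We ask how large the barrier parameter must be if one is free to *design* a barrier that has it. Every convex body in $\mathbb R^d$ has an ordinary barrier with parameter $d$. With the additional property, we show that the optimal worst-case parameter is $\tilde\Theta(d^3)$.

The lower bound holds on a polytope, and it applies to all barriers of that polytope. On the same polytope, every barrier with parameter $O(d)$ has a Hessian that drops by a factor $\tilde\Omega(d^2)$ within constant local distance. Up to logarithms, this is the largest drop that self-concordance allows.

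**Keywords:** Self-Concordant Barriers, Dikin Ellipsoid, Lower Bounds, Bandit Optimization

## 1. Introduction

This paper is about how quickly the local geometry of a barrier can degenerate. Let $R$ be a self-concordant barrier (SCB) of a convex body $\mathcal X\subset\mathbb R^d$, and let $\|h\|_x=\nabla^2R(x)[h,h]^{1/2}$. We consider the inequality

$$
\nabla^2R(y)\succeq\frac{\nabla^2R(x)}{(1+\|y-x\|_x)^2}\qquad\text{for all }x,y\in\operatorname{int}\mathcal X. \tag{1}
$$

The classical Hessian comparison requires $\|y-x\|_x<1$, whereas (1) has unlimited range.

Inequality (1) is Assumption 3 of Suggala et al. (2021). Their algorithm for bandits with convex quadratic losses adds noisy Hessian estimates to $\nabla^2R$. The noise of each round is controlled in the local norm of that round, and (1) keeps it under control after the iterate has moved. Their regret bound is $\tilde O(d^{11}(d+\nu)^5\sqrt T)$, where $\nu$ is the barrier parameter. They verified (1) in dimension one and for logarithmic barriers of polyhedra, and conjectured it for all SCBs.

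A planar example refutes the conjecture (Proposition 3). One bad barrier says little, however, because an algorithm can choose its barrier. Every convex body has a $d$-SCB, and one might hope to choose such a barrier so that (1) holds as well. This suggests the following question.

> *What is the smallest $\nu^\star(d)$ such that every convex body in $\mathbb R^d$ has a $\nu^\star(d)$-SCB satisfying (1)?*

**This Work.** We prove that
$$
\Omega\big(d^3/\log^4d\big)\le\nu^\star(d)\le81d^3 .
$$
The upper bound comes from multiplying a $d$-SCB by $81d^2$. Our main contribution is the lower bound, which shows that no construction does substantially better than this rescaling. We also show that weakening (1) does not restore a linear parameter. For barriers with parameter $O(d)$, the factor $(1+r)^2$ cannot be replaced by *any* increasing function of $r$ that is independent of the dimension.

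**Techniques.** The SCBs satisfying (1) are defined by nonlinear conditions, so one cannot simply average them to exploit symmetry. Our first step extracts a linear inequality from (1). We build a polytope in which a fiber can be exchanged for a smaller one along any of $\Theta(d)$ independent routes. The routes share the budget $\nu$, so a typical route has squared local length $O(\nu/d)$. It follows that, on average, the Hessian on the large fiber is at most $O(1+\nu/d)$ times the Hessian on the small fiber.

Our second step chooses fibers for which this ratio must be nearly $d^2$. It compares two martingales. A coordinate walk in an $m$-dimensional cube accumulates quadratic variation of order $m$ before it reaches a vertex. In a cross-polytope, a walk can reach the boundary with quadratic variation $1/m$. We use commuting shears to map the steps of the first walk onto those of the second. If the Hessian ratio is much smaller than $m^2$, this comparison doubles a lower bound on the oscillation of the barrier. Repeating it $O(\log d)$ times gives a contradiction.

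**Paper Organization.** Section 2 gives background and two elementary facts. Section 3 states the main results, and Section 4 reviews earlier work. Section 5 constructs the polytope. Section 6 derives the main results from two propositions, and Section 7 concludes. The remaining proofs are in the appendices.

## 2. Problem Setting and Background

**Notation.** A convex body is a compact convex set with nonempty interior. We write $[n]=\{1,\dots,n\}$, and $e_i$ for standard basis vectors. Second differences are denoted by
$$
\Delta_hF(x)=F(x+h)+F(x-h)-2F(x).
$$
The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors.

### 2.1. Self-Concordant Barriers

**Definition 1.** A convex $C^3$ function $R:\operatorname{int}\mathcal X\to\mathbb R$ is a *$\nu$-SCB* of $\mathcal X$ if it tends to $+\infty$ at the boundary and, for all $x$ and $h$,
$$
|\nabla^3R(x)[h,h,h]|\le2\|h\|_x^3,\qquad|\langle\nabla R(x),h\rangle|\le\sqrt\nu\,\|h\|_x .
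$$

On a convex body, $\nabla^2R$ is positive definite and $\nu\ge1$. For $\lambda\ge1$, the function $\lambda R$ is a $\lambda\nu$-SCB. We use the following standard properties (Nesterov and Nemirovskii, 1994; Nesterov, 2018). Here $x\in\operatorname{int}\mathcal X$ and $r=\|y-x\|_x$.

- **(P1)** If $r<1$, then $y\in\operatorname{int}\mathcal X$.
- **(P2)** If $r<1$, then $(1-r)\|h\|_x\le\|h\|_y$ for all $h$.
- **(P3)** If $y\in\mathcal X$, then $\langle\nabla R(x),y-x\rangle\le\nu$.
- **(P4)** If $y\in\mathcal X$ and $\langle\nabla R(x),y-x\rangle\ge0$, then $r\le\nu+2\sqrt\nu$.
- **(P5)** If $y\in\operatorname{int}\mathcal X$, then $\langle\nabla R(y)-\nabla R(x),y-x\rangle\ge r^2/(1+r)$.

Following Laddha et al. (2020), let $\bar\nu$ be the least number such that $x\pm h\in\mathcal X$ implies $\|h\|_x^2\le\bar\nu$. Properties (P1) and (P4) give $1\le\bar\nu\le9\nu^2$.

### 2.2. Long-Range Barriers

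**Definition 2.** An SCB is *long-range* if it satisfies (1). Equivalently, for all interior points $x,y$ and all $h$,
$$
\|h\|_x\le(1+\|y-x\|_x)\,\|h\|_y .
$$

The next two propositions show that this property can fail in the plane, and that rescaling always restores it.

**Proposition 3.** *For every $M\ge24$, the square $[-1,1]^2$ has an $(M+4)$-SCB for which there are $x,y,h$ with $\|y-x\|_x\le3$ and $\|h\|_x>\frac M6\|h\|_y$. In particular, this barrier is not long-range.*

**Proposition 4.** *Every $\nu$-SCB $R$ of a convex body satisfies*
$$
\|h\|_x\le\sqrt{\bar\nu}\,(1+\|y-x\|_x)\,\|h\|_y . \tag{2}
$$
*Moreover, $9\bar\nu R$ is a long-range SCB with parameter $9\bar\nu\nu\le81\nu^3$.*

## 3. Main Results

There are universal constants $c,C,d_0>0$ and, for every $d\ge d_0$, a polytope $\mathcal X_d\subset\mathbb R^d$, such that the following two theorems hold.

**Theorem 5 (Optimal parameter).** *Every convex body in $\mathbb R^d$ has a long-range $81d^3$-SCB. Every long-range $\nu$-SCB of $\mathcal X_d$ has*
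$$
\nu\ge\frac{c\,d^3}{\log^4d}.
$$

**Theorem 6 (Unavoidable Hessian collapse).** *Let $R$ be any $\nu$-SCB of $\mathcal X_d$ with $\nu\le d^3$. Then there are $x,y\in\operatorname{int}\mathcal X_d$ and $h\ne0$ such that*
$$
\|y-x\|_x\le\frac{C\nu}{d}\qquad\text{and}\qquad\nabla^2R(x)[h,h]\ge\frac{c\,d^2}{\log^4d}\,\nabla^2R(y)[h,h].
$$

**Remarks.** Table 1 compares the available bounds.

- Neither theorem assumes that the barrier is symmetric, efficiently computable, or given by a particular formula.

- For $\nu=O(d)$, the two points in Theorem 6 are at constant local distance. This covers the universal and entropic barriers. By (2), the Hessian ratio at such a distance is always $O(d^2)$, so the ratio in Theorem 6 is optimal up to logarithms.

- The polytope $\mathcal X_d$ has very many facets, and this is necessary. For a polytope with $m$ facets, the barrier of Lee and Sidford (2019) has $\nu\le d\operatorname{polylog}m$. Its Hessian is at most $\operatorname{polylog}(m)\sum_iw_ia_ia_i^\top/s_i^2$, where the $a_i$ are facet normals, the $s_i$ are slacks, and the weights $w_i\ge0$ sum to $d$. Hence $\bar\nu\le d\operatorname{polylog}m$, and Proposition 4 gives a long-range parameter of $d^2\operatorname{polylog}m$.

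- The barrier hypothesis in the regret theorem of Suggala et al. (2021) can be met on every convex body, and their bound then reads $\tilde O(d^{26}\sqrt T)$. On $\mathcal X_d$, no admissible barrier lowers this exponent. This is a limitation of that guarantee. It is not a lower bound on regret.

| Domain | Parameter of a long-range SCB | Source |
|---|---|---|
| Polytope with $m$ facets | $m$ | Suggala et al. (2021) |
| Section of a hyperbolicity cone of degree $k$ | $k$ | Güler (1997) |
| Polytope with $m$ facets | $d^2\operatorname{polylog}m$ | Proposition 4 with Lee and Sidford (2019) |
| Any convex body | $81d^3$ | Theorem 5 |
| The polytope $\mathcal X_d$ | at least $cd^3/\log^4d$ | Theorem 5 |

*Table 1: Barrier parameters compatible with (1). Without (1), parameter $d$ is always attainable.*

## 4. Related Work

Nesterov and Nemirovskii (1994) showed that every convex body has an $O(d)$-SCB, their universal barrier, and that the cube requires parameter $d$. Bubeck and Eldan (2015) introduced the entropic barrier, with parameter $(1+o(1))d$. Lee and Yue (2021) proved that the universal barrier has parameter $d$. Lower bounds for ordinary barriers, such as those of Hildebrand (2013), therefore never exceed the dimension. We know of no earlier superlinear lower bound under (1).

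Hessian comparisons beyond the Dikin ellipsoid have been studied for long-step interior-point methods. Nesterov and Todd (1997) obtained them for self-scaled barriers, and Güler (1997) for hyperbolic barriers. They extend to logarithmically homogeneous barriers with negative curvature (Nesterov and Tunçel, 2014; Dahl et al., 2025, Proposition 3.2). In these results, a Minkowski gauge bounded by $\|y-x\|_x$ takes the place of the local distance, so they imply (1). They give sufficient conditions on special domains. For a general logarithmically homogeneous SCB of a cone, Nesterov and Tunçel (2014, Corollary 2) proved $\nabla^2R(x+u)\preceq4\nu^2\nabla^2R(x)$ for $u$ in the cone. Inequality (2) is a close relative of that estimate.

Barriers entered bandit optimization through Abernethy et al. (2008). The regret bound of Suggala et al. (2021) has since been improved, for general convex losses, by methods that do not need (1). Fokkema et al. (2024) obtained $\tilde O(d^{3.5}\sqrt T)$, and Bakhtiari et al. (2026) obtained $\tilde O(d^{1.5}\sqrt T)$.

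Three ingredients of our proof are classical. The quadratic Veronese map turns incidences into faces of convex sets. Averaging over a large box in $\mathbb Z^N$ is Følner's device. The use of martingales as obstructions to smooth convex functions is in the spirit of Pisier (1975).

## 5. The Hard Polytope

The polytope is a family of fibers over a base. We describe the construction for a general choice of fiber, and choose the fiber in Section 6.

**Definition 7.** A *contraction system* $(E,\mathcal W)$ consists of a finite-dimensional normed space $(E,\|\cdot\|)$ whose unit ball is a polytope, and a nonempty finite set $\mathcal W=\{W_1,\dots,W_N\}$ of commuting invertible linear maps of norm at most one.

For $z\in\mathbb Z^N$, write $W^z=\prod_aW_a^{z_a}$. Fix integers $n\ge1$ and $d\ge6n+\dim E$.

**Points and lines.** Since $N$ will be huge, we first encode the moves $z\mapsto z+e_a$ in a fixed dimension. Choose $\theta_1,\dots,\theta_N\in(0,1)$ algebraically independent over $\mathbb Q$, and set
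$$
\alpha(z)=\sum_az_a\theta_a,\qquad\gamma(z)=\alpha(z)^2-\sum_az_a\theta_a^2 .
$$
Associate to $z$ a point and a parametrized line in $\mathbb R^2$:
$$
P_z=(\alpha(z),\gamma(z)),\qquad\Lambda_z(\theta)=P_z+\theta\,(1,2\alpha(z)).
$$

**Lemma 8.** *Distinct labels $z$ give distinct points and distinct lines. We have $P_{z+e_a}=\Lambda_z(\theta_a)$. The point $P_{z'}$ lies on $\Lambda_z$ only if $z'-z\in\{0,e_1,\dots,e_N\}$.*

*Proof.* The map $\alpha$ is injective, so both the abscissas and the slopes are distinct. Expanding the square gives $P_{z+b}=\Lambda_z(\alpha(b))+(0,\gamma(b))$. Finally,
$$
\gamma(b)=\sum_a(b_a^2-b_a)\theta_a^2+2\sum_{a<a'}b_ab_{a'}\theta_a\theta_{a'},
$$
which vanishes exactly when $b\in\{0,e_1,\dots,e_N\}$. ∎

**Cells.** An *object* $o$ is either a line $\Lambda_z$ with $z\in[N]^N$ or a point $P_z$ with $z\in[N+1]^N$. We write $z(o)$ for its label. Let $V:\mathbb R^2\to\mathbb R^6$ list the monomials of degree at most two. The *cell* of an object is
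$$
C(P_z)=\{V(P_z)\},\qquad C(\Lambda_z)=\Big\{\sum_{l=-1}^1\xi_l\,V(\Lambda_z(l)):\ \xi\in[1,n+3]^3\Big\}.
$$
Let $\phi_o$ be the linear form on $\mathbb R^6$ with $\phi_o(V(P))=\operatorname{dist}(P,o)^2$. It is nonnegative on every cell and zero on $C(o)$. If it vanishes somewhere on $C(o')$, then $o'\subseteq o$.

**The polytope.** A *state* is a tuple $s=(o_1,\dots,o_n)$ of objects. Put
$$
C(s)=\prod_jC(o_j)\subset\mathbb R^{6n},\qquad\phi_s(u)=\sum_j\phi_{o_j}(u_j),\qquad W(s)=W^{z(o_1)+\dots+z(o_n)}.
$$
Regard $\mathbb R^{6n}$ as a coordinate subspace of $\mathbb R^{d-\dim E}$, with $\phi_s$ ignoring any extra coordinates. Let $U\subset\mathbb R^{d-\dim E}$ be a cube containing every $C(s)$ in its interior. For a large number $M$, define
$$
\mathcal X=\big\{(u,q)\in U\times E:\ \|W(s)^{-1}q\|\le1+M\phi_s(u)\ \text{ for every state }s\big\}. \tag{3}
$$
This is a bounded polyhedron in $\mathbb R^d$.

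**Lemma 9 (Fibers).** *For sufficiently large $M$, the following holds for every state $s$, every $u\in C(s)$ and every $p\in E$. The point $(u,W(s)p)$ lies in $\mathcal X$ if and only if $\|p\|\le1$. It lies in $\operatorname{int}\mathcal X$ if and only if $\|p\|<1$.*

*Proof.* The constraint indexed by $s$ reads $\|p\|\le1$. This proves both "only if" statements.

Now consider the constraint indexed by $s'=(o_1',\dots,o_n')$. If $\phi_{s'}$ vanishes somewhere on $C(s)$, then $o_j\subseteq o_j'$ for every $j$. By Lemma 8, $W(s')^{-1}W(s)$ is then a product of members of $\mathcal W$, so it has norm at most one.

Otherwise $\phi_{s'}$ has a positive minimum on $C(s)$. There are finitely many pairs of states, so we can choose $M$ with $M\min_{C(s)}\phi_{s'}\ge\|W(s')^{-1}W(s)\|$ for all such pairs.

In both cases the constraint holds when $\|p\|\le1$, and it holds strictly when $\|p\|<1$. ∎

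We fix such an $M$ from now on.

## 6. Analysis

Averaging a barrier over the fibers of (3) will produce functions of the following kind.

**Definition 10.** A *$\kappa$-chain* for $(E,\mathcal W)$ is a sequence $F_0,\dots,F_L$ of convex $C^2$ functions on the open unit ball of $E$ such that:

- **(C1)** each $F_k$ is even, and $F_k(0)=0$;
- **(C2)** $\nabla^2F_k(p)[h,h]\ge1$ whenever $\|p\|<1\le\|p+h\|$;
- **(C3)** $\kappa F_{k+1}-F_k\circ W$ is convex for every $k<L$ and every $W\in\mathcal W$.

Convexity and (C1) imply $F_k\ge0$. A $\kappa$-chain is also a $\kappa'$-chain for every $\kappa'\ge\kappa$.

**Proposition 11 (From barriers to chains).** *Let $L\ge1$ and $n\ge2L$, and let $R$ be a $\nu$-SCB of the polytope (3). There are convex $C^2$ functions $F_0,\dots,F_L$ satisfying (C1), (C2) and*
$$
F_k(p)\le\nu\log\frac1{1-\|p\|}, \tag{4}
$$
*with the following properties.*

*(a) If $R$ is long-range, they form a $\kappa$-chain with $\kappa=300(1+24\nu/n)$.*

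*(b) If $\|h\|_x\le\Gamma\|h\|_y$ for all $h$ whenever $\|y-x\|_x\le64\nu/n$, they form a $\kappa$-chain with $\kappa=6\Gamma^2$.*

**Proposition 12 (Amplification).** *For all integers $Q,L\ge1$, there is a contraction system with $\dim E\le50QL^2$ such that every $(Q^2/4)$-chain $F_0,\dots,F_L$ satisfies*
$$
\max_{k\le L}\ \max_{\|p\|\le1-16^{-L}/2}F_k(p)\ge2^{L-3}.
$$

These propositions are proved in Appendices C and D.

**Proof of Theorems 5 and 6.** Every convex body in $\mathbb R^d$ has a $d$-SCB (Lee and Yue, 2021). Proposition 4 then gives the upper bound in Theorem 5.

For the lower bounds, take
$$
n=\lfloor d/12\rfloor,\qquad L=\lceil4\log_2d\rceil,\qquad Q=\lfloor d/(100L^2)\rfloor .
$$
For large $d$ we have $Q\ge1$, $n\ge2L$ and $6n+50QL^2\le d$. Let $\mathcal X_d$ be the polytope (3) built from the system of Proposition 12.

Let $R$ be a $\nu$-SCB of $\mathcal X_d$. We may assume $\nu\le d^3$, since otherwise there is nothing to prove. Suppose the functions of Proposition 11 formed a $(Q^2/4)$-chain. Then Proposition 12 and (4) would give
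$$
d^4/8\le2^{L-3}\le\nu\log(2\cdot16^L)\le4Ld^3,
$$
which is false for large $d$. So they do not form such a chain.

If $R$ is long-range, part (a) forces $300(1+24\nu/n)>Q^2/4$. Hence $\nu=\Omega(nQ^2)=\Omega(d^3/\log^4d)$, which proves Theorem 5.

For arbitrary $R$, the hypothesis of part (b) must fail with $\Gamma=Q/5$, because $6\Gamma^2\le Q^2/4$. So there are $x,y,h$ with $\|y-x\|_x\le64\nu/n$ and $\|h\|_x>(Q/5)\|h\|_y$. This proves Theorem 6. ∎

## 7. Conclusion

Requiring the Hessian of a barrier to decay at most quadratically in the local distance raises the optimal worst-case parameter from $d$ to $\tilde\Theta(d^3)$. On some polytopes, every barrier with parameter $O(d)$ has nearly the largest Hessian drop that self-concordance permits at constant distance.

**Future work.** Our bounds on $\nu^\star(d)$ differ by a factor of order $\log^4d$, and we do not know whether any logarithm is needed. For polytopes with polynomially many facets, the worst-case parameter lies between $d$ and $\tilde O(d^2)$. Closing that gap would need a different construction.

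## Appendix A. Proof of Proposition 3

The function
$$
\Psi(u,v,t)=-\log(t-u)-\log(t-v)-\log(t+v)-\log(1+u)-M\log(1-t)
$$
is an $(M+4)$-SCB of a polytope whose projection to the $(u,v)$-plane is $[-1,1]^2$. Partial minimization of a $\nu$-SCB of a convex body gives a $\nu$-SCB of the projection (Nesterov and Nemirovskii, 1994; see also Chewi, 2026, Proposition 13.11). So $R(u,v)=\min_t\Psi(u,v,t)$ is an $(M+4)$-SCB of the square. Its Hessian is the Schur complement of $\Psi_{tt}$ in $\nabla^2\Psi$, evaluated at the minimizing $t$.

On the line $v=0$ we have $\Psi_{tv}=0$. Hence $R_{vv}=2/t^2$, where $t\in(\max\{u,0\},1)$ solves
$$
\frac1{t-u}+\frac2t=\frac M{1-t}.
$$
At $x=(-\frac12,0)$ this equation gives $t<3/M$. At $y=(\frac12,0)$ we have $t>\frac12$. So $h=(0,1)$ satisfies $\|h\|_x>\frac M6\|h\|_y$. Finally,
$$
\|y-x\|_x^2=R_{uu}(x)\le\Psi_{uu}=(t+\tfrac12)^{-2}+4\le8 .\qquad∎
$$

## Appendix B. Proof of Proposition 4

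We may assume $r=\|y-x\|_x>0$ and $\|h\|_y=1$. By (P1) and closedness, $\mathcal X$ contains $y\pm h$ and $z=x-(y-x)/r$. Since $x=(y+rz)/(1+r)$, convexity gives $x\pm h/(1+r)\in\mathcal X$. The definition of $\bar\nu$ now yields (2).

If $r\ge\frac12$, then (2) gives $\|h\|_x\le3\sqrt{\bar\nu}\,r$. If $r<\frac12$, then (P2) gives $\|h\|_x\le(1-r)^{-1}\le1+2r$. In both cases,
$$
\|h\|_x\le(1+3\sqrt{\bar\nu}\,r)\,\|h\|_y .
$$
The local norms of $9\bar\nu R$ are $3\sqrt{\bar\nu}$ times those of $R$. Therefore $9\bar\nu R$ is long-range. ∎

## Appendix C. Proof of Proposition 11

**Step 1: the averages.** Given a state $s$, draw $u\in C(s)$ by choosing all coefficients $\xi_{jl}$ of its line cells independently and uniformly from $[2,3]$. For $\|p\|<1$, set
$$
R_s(p)=\mathbb E_u\,R(u,W(s)p).
$$
By Lemma 9 and compactness of the cells, $R_s$ is convex and $C^2$, and we may differentiate under the expectation.

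For $0\le k\le L$, define a distribution $\mu_k$ on states as follows. Choose a uniformly random $k$-subset of $[n]$. Put uniformly random point objects in those positions and uniformly random line objects in the others, all independently. Let
$$
H_k=\mathbb E_{s\sim\mu_k}R_s,\qquad F_k(p)=\tfrac12\big(H_k(p)+H_k(-p)\big)-H_k(0).
$$

Condition (C1) is immediate. If $\|p\|<1\le\|p+h\|$, then Lemma 9 shows that $(u,\pm W(s)(p+h))$ is not an interior point. So (P1) gives (C2). For $\|p\|=1$ and $0\le\tau<1$, property (P3) gives
$$
\frac{d}{d\tau}R(u,\tau W(s)p)\le\frac\nu{1-\tau}.
$$
Integrating and averaging proves (4).

**Step 2: reduction to one state.** Fix $k<L$, an index $a\in[N]$, and a state $s$ with exactly $k$ points. Let $J$ be the set of its line positions, so that $|J|=n-k\ge n/2$. For $j\in J$, obtain $s^j$ from $s$ by replacing $o_j=\Lambda_z$ with $P_{z+e_a}$. Then $W(s^j)=W(s)W_a$.

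We will show that
$$
\nabla^2(R_s\circ W_a)\preceq\frac{2K}{|J|}\sum_{j\in J}\nabla^2R_{s^j}, \tag{5}
$$
where $K=49(1+24\nu/n)$ in case (a) and $K=\Gamma^2$ in case (b).

To see that this suffices, draw $s\sim\mu_k$ and then a uniform $j\in J$. The point positions of $s^j$ form a uniform $(k+1)$-subset. Given this subset and $j$, the objects are distributed as under $\mu_{k+1}$, except that the $j$-th is uniform on $N^N$ of the $(N+1)^N$ points. The law of $s^j$ is therefore at most $(1+1/N)^N\mu_{k+1}\le3\mu_{k+1}$.

All the Hessians are positive semidefinite, so averaging (5) gives
$$
\nabla^2(H_k\circ W_a)\preceq6K\,\nabla^2H_{k+1}.
$$
Since $W_a$ is linear, symmetrization preserves this inequality. This is (C3).

**Step 3: most routes have small gradient.** Fix $\|p\|<1$ and $h\in E$. Put $q=W(s)W_ap$ and $g=(0,W(s)W_ah)$. Let $x=(u(\xi),q)$, where $\xi=(\xi_{jl})$ collects the coefficients of the line cells. For $j\in J$ with $o_j=\Lambda_z$, obtain $y_j$ from $x$ by replacing $u_j$ with $V(P_{z+e_a})$.

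By Lemma 9, both $x$ and $y_j$ are interior points for all $\xi\in[1,n+3]^{3|J|}$. The point $y_j$ does not depend on $\xi_j=(\xi_{jl})_l$. With $\xi$ uniform on $[2,3]^{3|J|}$,
$$
\mathbb E\|g\|_x^2=\nabla^2(R_s\circ W_a)(p)[h,h],\qquad\mathbb E\|g\|_{y_j}^2=\nabla^2R_{s^j}(p)[h,h].
$$

Write $\rho(\xi)=R(x)$, and let $\xi\in[2,3]^{3|J|}$. Changing every coordinate of $\xi$ by $\pm1$ keeps $x$ in $\mathcal X$. So (P3) gives
$$
\sum_{j,l}|\partial_{jl}\rho(\xi)|\le\nu .
$$
Call $j$ *good* at $\xi$ if $\sum_l|\partial_{jl}\rho(\xi)|\le4\nu/n$, and let $\chi_j$ be the indicator of this event. At most $n/4\le|J|/2$ indices are not good. Hence, pointwise,
$$
\|g\|_x^2\le\frac2{|J|}\sum_{j\in J}\chi_j\,\|g\|_x^2 . \tag{6}
$$

The map $\theta\mapsto V(\Lambda_z(\theta))$ is quadratic. By Lagrange interpolation, $V(P_{z+e_a})=V(\Lambda_z(\theta_a))$ is a combination of the three vectors $V(\Lambda_z(l))$. Its coefficients are $\theta_a(\theta_a-1)/2$, $1-\theta_a^2$ and $\theta_a(\theta_a+1)/2$, all of which lie in $[-1,1]$. Passing from $x$ to $y_j$ thus changes each $\xi_{jl}$ by at most $4$, and so
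$$
r_j:=\|y_j-x\|_x\le4\sum_l\big(\partial_{jl}^2\rho\big)^{1/2}. \tag{7}
$$

**Step 4: case (a).** By (7) and Cauchy–Schwarz,
$$
(1+r_j)^2\le49\Big(1+\sum_l\partial_{jl}^2\rho\Big).
$$
Fix all coordinates except $\xi_{jl}$. The function $\partial_{jl}\rho$ is nondecreasing in $\xi_{jl}$. The integral of its derivative over the interval where $|\partial_{jl}\rho|\le4\nu/n$ is therefore at most $8\nu/n$. This interval contains the set where $\chi_j=1$. It follows that
$$
\mathbb E_{\xi_j}\big[\chi_j(1+r_j)^2\big]\le49(1+24\nu/n)=K .
$$
The long-range property gives $\|g\|_x^2\le(1+r_j)^2\|g\|_{y_j}^2$. Since $y_j$ does not depend on $\xi_j$, we obtain $\mathbb E[\chi_j\|g\|_x^2]\le K\,\mathbb E\|g\|_{y_j}^2$. Together with (6), this proves (5).

**Step 5: case (b).** Let $f(\tau)=\rho(\xi+\tau e_{jl})$, which is defined for $0\le\tau\le n$. Property (P5) and the inequality $r^2/(1+r)\ge r-1$ give
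$$
f''(0)^{1/2}\le f'(n/2)-f'(0)+2/n .
$$
Property (P3) gives $f'(n/2)\le2\nu/n$. Since $\nu\ge1$, we get
$$
\big(\partial_{jl}^2\rho\big)^{1/2}\le|\partial_{jl}\rho|+4\nu/n .
$$
For good $j$, inequality (7) now yields $r_j\le64\nu/n$. The hypothesis of (b) gives $\chi_j\|g\|_x^2\le\Gamma^2\|g\|_{y_j}^2$. Together with (6), this proves (5). ∎

## Appendix D. Proof of Proposition 12

Throughout this appendix,
$$
m=24QL,\qquad\tau=\frac1{2Q},\qquad\beta=\frac1{8Q},\qquad\kappa=\frac{Q^2}4,\qquad\delta_\ell=\frac{16^{-\ell}}2 .
$$

### D.1. An Intermediate Result

**Lemma 13 (Slow walk in the cube).** *There is a finitely supported distribution $\pi$ on pairs $(t,j)\in[-\frac12,\frac12]^m\times[m]$, with $t\pm\tau e_j\in[-\frac12,\frac12]^m$, such that every $f:[-\frac12,\frac12]^m\to[0,\omega]$ satisfies*
$$
\mathbb E_{(t,j)\sim\pi}\,\Delta_{\tau e_j}f(t)\le\frac{2\omega}{mQ^2}.
$$

*Proof.* Start at the origin. Run a symmetric random walk with steps $\pm\tau$ in the first coordinate until it hits $\pm\frac12$. Then do the same in the second coordinate, and so on. Each coordinate takes $Q^2$ steps in expectation.

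Let $\pi(t,j)$ be the expected number of steps taken from $t$ in coordinate $j$, divided by $mQ^2$. Such a step changes $f$ by $\frac12\Delta_{\tau e_j}f(t)$ in conditional expectation. The increments are bounded and the number of steps is integrable, so optional stopping gives
$$
\frac{mQ^2}2\,\mathbb E_\pi\Delta_{\tau e_j}f(t)=\mathbb Ef(\text{endpoint})-f(0)\le\omega .\qquad∎
$$

### D.2. Main Argument

For $\ell=0,\dots,L$, we construct a contraction system of dimension $1+\ell(2m+1)$ such that every $\kappa$-chain $F_0,\dots,F_\ell$ satisfies
$$
\max_{k\le\ell}\ \max_{\|p\|\le1-\delta_\ell}F_k(p)\ge2^{\ell-3}. \tag{8}
$$
The case $\ell=L$ is the proposition, since $1+L(2m+1)\le50QL^2$.

**Base Case.** Take $E=\mathbb R$, with only the identity map. By (C2) with $h=1$, we have $F_0''\ge1$ on $[0,1)$. With (C1), this gives $F_0(\frac12)\ge\frac18$.

**Induction Step.** Let $(E,\mathcal W)$ be the system at level $\ell<L$. Write $\delta=\delta_\ell$ and $\delta'=\delta_{\ell+1}=\delta/16$. Define
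$$
E'=\mathbb R^{m+1}\times\mathbb R^m\times E,\qquad\|(b,w,p)\|=\max\big\{\|b\|_\infty,\ \|w\|_1+\|p\|\big\}.
$$
The unit ball of this norm is a polytope. The coordinates of $b$ are indexed by $0,\dots,m$. For $t\in[-\frac12,\frac12]^m$, write $\bar t=(1-\delta',t)\in\mathbb R^{m+1}$. Then $\|\bar t\|_\infty=1-\delta'$.

*The fast walk.* Let $\zeta_i=\frac34(1-\beta)^i$, and let $i^*$ be the first index with $\zeta_{i^*}\le\delta/8$. We have $1\le i^*\le m$, because
$$
\zeta_m\le e^{-3L}\le16^{-L}\le\delta/8 .
$$
Using independent uniform signs $\sigma_i$, define
$$
v_0=0,\qquad v_i=v_{i-1}+\sigma_i\beta\zeta_{i-1}e_i\in\mathbb R^m\qquad(1\le i\le i^*).
$$
Then $\|v_i\|_1=\frac34-\zeta_i$.

*The new maps.* Take any index $1\le i\le i^*$, any possible value $v$ of $v_{i-1}$, any $(t,j)$ in the support of $\pi$, and any sign $\sigma$. Put $\zeta=\zeta_{i-1}$, and define a linear map $A:\mathbb R^{m+1}\to\mathbb R^m$ by
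$$
Ab=\frac{b_0}{1-\delta'}\Big(v-\frac{\sigma\zeta}4t_je_i\Big)+\frac{\sigma\zeta}4b_je_i .
$$
It satisfies
$$
A\bar t=v,\qquad A(\tau e_j)=\sigma\beta\zeta e_i . \tag{9}
$$
Since $\zeta>\delta/8=2\delta'$, we have $(1-\delta')(\frac34-\frac\zeta4)\ge\frac34-\frac{7\zeta}8$. So for $\|b\|_\infty\le1$,
$$
\|Ab\|_1\le\frac{\frac34-\zeta+\frac\zeta8}{1-\delta'}+\frac\zeta4\le\frac34 .
$$
The invertible map
$$
S_A(b,w,p)=\big(b/4,\ w/4+Ab,\ p/4\big)
$$
therefore has norm at most one on $E'$.

Let $\mathcal W'$ consist of these finitely many maps $S_A$, together with the lifted maps $(b,w,p)\mapsto(b,w,Wp)$ for $W\in\mathcal W$. Each $S_A$ has the form $\frac14I+N_A$ with $N_AN_{A'}=0$, so these maps commute with each other. They also commute with the lifted maps. Thus $(E',\mathcal W')$ is a contraction system.

Let $F_0,\dots,F_{\ell+1}$ be a $\kappa$-chain for this system, and put
$$
\omega=\max_{k\le\ell+1}\ \max_{\|x\|\le1-\delta'}F_k(x).
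$$
We must show that $\omega\ge2^{\ell-2}$. Draw $(t,j)\sim\pi$, the walk $(v_i)$, and a uniform sign $\varepsilon$, all independently.

**Step 1: the value at the end of the walk is large.** Let $\lambda=1-\|v_{i^*}\|_1=\frac14+\zeta_{i^*}$. For $k\le\ell$ and $p$ in the open unit ball of $E$, set
$$
G_k(p)=\mathbb E\big[F_k(\bar t/4,\ v_{i^*},\ \varepsilon\lambda p)-F_k(\bar t/4,\ v_{i^*},\ 0)\big].
$$
These functions form a $\kappa$-chain for $(E,\mathcal W)$:

- Condition (C1) holds because of the random sign and the subtracted constant.
- Condition (C2) is inherited, because $(\bar t/4,v_{i^*},\varepsilon\lambda p)$ has norm less than one exactly when $\|p\|<1$.
- Condition (C3) is inherited from the lifted maps, which leave the first two components fixed.

By (8), there are $k\le\ell$ and $\|p\|\le1-\delta$ with $G_k(p)\ge2^{\ell-3}$. Fix these deterministic values, and put $q=4\varepsilon\lambda p$. Then
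$$
\|q\|\le(1+\delta/2)(1-\delta)\le1-\delta' .
$$
Since $F_k\ge0$, we obtain
$$
\mathbb E\,F_k(\bar t/4,\ v_{i^*},\ q/4)\ge2^{\ell-3}. \tag{10}
$$

**Step 2: the value at the start is small.** The point $(\bar t,0,q)$ has norm $1-\delta'$. Convexity and $F_k(0)=0$ give
$$
F_k(\bar t/4,\ 0,\ q/4)\le\tfrac14F_k(\bar t,0,q)\le\omega/4 . \tag{11}
$$

**Step 3: each step adds little.** Fix $1\le i\le i^*$, and condition on $(t,j)$, $\varepsilon$ and $v_{i-1}$. Put
$$
x=(\bar t/4,\ v_{i-1},\ q/4),\qquad y=(\bar t,0,q),\qquad g=(\tau e_j,0,0),\qquad h=(0,\ \beta\zeta_{i-1}e_i,\ 0).
$$
The $i$-th step of the walk changes $F_k$ by $\frac12\Delta_hF_k(x)$ in conditional expectation.

Consider the two maps $S_A$ associated with these data, one for each sign $\sigma$. By (9), both send $y$ to $x$, and they send $g$ to $h_\pm=g/4\pm h$. The points $y\pm g$ lie in the open unit ball, and hence so do their images. Condition (C3) gives
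$$
\Delta_{h_\pm}F_k(x)\le\kappa\,\Delta_gF_{k+1}(y).
$$
Now $x+h$ is the midpoint of $x+h_+$ and $x-h_-$. Likewise, $x-h$ is the midpoint of $x-h_+$ and $x+h_-$. By convexity,
$$
\Delta_hF_k(x)\le\tfrac12\big(\Delta_{h_+}F_k(x)+\Delta_{h_-}F_k(x)\big)\le\kappa\,\Delta_gF_{k+1}(y).
$$
For each value of $\varepsilon$, the function $t\mapsto F_{k+1}(\bar t,0,q)$ maps $[-\frac12,\frac12]^m$ into $[0,\omega]$. Taking expectations and applying Lemma 13 yields
$$
\tfrac12\,\mathbb E\,\Delta_hF_k(x)\le\frac{\kappa\,\omega}{mQ^2}=\frac\omega{4m}. \tag{12}
$$

The walk has at most $m$ steps. Combining (10), (11) and (12) gives
$$
2^{\ell-3}\le\frac\omega4+m\cdot\frac\omega{4m}=\frac\omega2 .
$$
Hence $\omega\ge2^{\ell-2}$, which completes the induction. ∎
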